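# Quasi-concave functions on finite idempotent algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Kempner and Muchnik showed that a quasi-concave function given by a monotone linkage can be maximized over a meet-semilattice in polynomial time, provided closures can be computed. We determine which idempotent operations can take the place of the meet.

Fix a finite idempotent algebra $A$ with at least two elements. A function on $A^n$ is quasi-concave if its upper level sets are subuniverses. A linkage oracle returns a quasi-concave majorant that is tight at the queried point. If $A$ has a weak near-unanimity term operation, we prove that every family of subuniverses of $A^n$ with empty intersection has $O(n)$ members with empty intersection, and that every quasi-concave function can be maximized with an expected $O(n\log n)$ oracle calls. The running time is polynomial when the majorants are given by explicit constraint formulas. If $A$ has no such operation, both the Helly number and the number of calls are $\Omega(2^n)$.

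*Keywords:* Closure operator; Helly number; Monotone linkage function; Quasi-concave function; Weak near-unanimity operation

## 1. Introduction

Monotone linkage functions, which go back to Mullat [20], define bottleneck objectives that can be maximized greedily; see [7] for recent applications. Kempner and Muchnik [17] proved that on a meet-semilattice these objectives are exactly the functions satisfying $F(X\cap Y)\ge\min\{F(X),F(Y)\}$, and maximized them with the help of a closure procedure. Values of $F$ alone would not suffice, since the indicator of a single set satisfies the inequality. The linkage adds a bound for $F$ on a whole interval of sets, much as a supergradient does in concave programming.

We ask what makes this work. Replace intersection by any collection of idempotent operations on a fixed set $A$ with $d\ge2$ elements. Replace the linkage by an oracle that returns a quasi-concave majorant of $F:A^n\to\mathbf R\cup\{\pm\infty\}$, tight at the queried point. We show that there are only two possibilities.

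* Suppose the operations generate a weak near-unanimity (WNU) operation. Then the Helly number of the invariant subsets of $A^n$ lies between $n+1$ and $(d^2+2^{d+1})n$. Every quasi-concave function can be maximized with an expected $O(n\log n)$ calls, and $\Omega(n)$ calls are necessary. The time is polynomial if the oracle's answers are explicit constraint formulas.
* Otherwise the Helly number is at least $2^n$, and $\Omega(2^n)$ calls are necessary even when the answers are formulas with $O(n)$ constraints.

Thus the WNU condition characterizes the finite idempotent algebras that have analogues of Helly's theorem and of the reduction from optimization to separation [9]. No complexity assumption is involved.

The same condition governs the constraint satisfaction dichotomy of Bulatov [4] and Zhuk [21,22]. Their algorithms take a complete list of constraints, as do recent algorithms for constraints presented by automata [6,15]. Here there may be exponentially many constraints, of unbounded arity, revealed one at a time. A related model of hidden constraints is studied in [3].

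Bounds were available for special classes. For the meet, the greedy algorithm gives a linear one. For algebras with few subpowers, chains of subuniverses have polynomial length, with an exponent depending on the algebra [12], and in the Mal'tsev case they have linear length [5]. For algebras of bounded width, a polynomial Helly bound follows from singleton arc consistency [18]. We know of no earlier subexponential bound for all WNU algebras. Chain length cannot give one, since it is exponential already for the meet.

The proof combines the forks of [5,12], absorption and a variant of the Prague condition of Barto and Kozik [1,2], and two structure theorems of Zhuk [21]. Its main step shows that agreement of forks and the Prague-type condition can be maintained together while the domains shrink to single points.

Section 2 contains definitions and algebraic tools. Section 3 constructs a point that cannot be cut off without measurable progress. Section 4 derives the Helly theorem, the algorithm and the lower bounds. Section 5 treats closure construction and answers the question, raised in [17], of whether it reduces to optimization.

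## 2. Preliminaries

Let $A$ be a fixed set of $d\ge2$ elements with a collection of *idempotent* operations, i.e., $g(a,\dots,a)=a$. Let $E=\{1,\dots,n\}$. The operations act coordinatewise on $A^E$. A subset closed under them is a *subuniverse*, written $Q\le A^E$. *Term operations* are compositions of the operations and projections; *polynomials* may also use constants. A relation is *subdirect* if it projects onto every factor. The *Helly number* $h(n)$ is the largest size of an inclusion-minimal family of subuniverses of $A^E$ with empty intersection.

A function $F:A^E\to\mathbf R\cup\{\pm\infty\}$ is *quasi-concave* if
$$F(g(q^1,\dots,q^m))\ge\min_j F(q^j)$$
for every operation $g$ and all points $q^j$. Equivalently, its upper level sets are subuniverses. A feasible subuniverse is encoded by setting $F=-\infty$ outside it.

A *linkage oracle* for $F$, given $s\in A^E$, returns $F(s)$ and a quasi-concave function $f$ such that
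$$f\ge F,\qquad f(s)=F(s). \tag{1}$$
The algorithm has no control over which such $f$ is returned.

A *formula* is a conjunction of constraints, possibly with existentially quantified variables, whose relations are subuniverses of powers of $A$ listed tuple by tuple. The oracle is *explicit* if it lists the values of $f$ together with a formula for each upper level set. Values will only be compared.

The setting of [17] is the case $A=(\{0,1\};\wedge)$. Let $\mathscr S\subseteq2^E$ be a meet-semilattice, and let $\tau(X)$ be the intersection of its members containing $X$, or $E$ if there are none. Let $\pi(x,X)$ be nonincreasing in $X$. Put $F(X)=\min_{x\notin X}\pi(x,X)$ on $\mathscr S-\{E\}$, and $F=-\infty$ elsewhere. For $X\ne E$, choose $x\notin X$ attaining the minimum if $X\in\mathscr S$, and $x\in\tau(X)-X$ otherwise. Then
$$f(Y)=\begin{cases}F(X),&X\subseteq Y\subseteq E-x,\\+\infty&\text{otherwise}\end{cases}$$
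satisfies (1). For $X=E$, take $f=-\infty$ at $E$ and $f=+\infty$ elsewhere. The nontrivial level sets are Horn clauses, so this oracle is explicit.

An operation $w$ of arity $k\ge3$ is a *WNU operation* if
$$w(b,a,\dots,a)=w(a,b,a,\dots,a)=\dots=w(a,\dots,a,b).$$
It is *special* if it is idempotent and $w(a,\dots,a,w(a,\dots,a,b))=w(a,\dots,a,b)$. We use the following known results.

**Theorem 1.**

(a) ([19]; see [23, Corollary 3 and Section 2.1].) *A finite idempotent algebra with a WNU term operation has a special one. If it has none, some subalgebra maps homomorphically onto a two-element algebra whose operations are all projections.*

(b) ([4,21,22].) *For a fixed WNU operation $w$ on a finite set, satisfiability of conjunctions of explicitly listed $w$-invariant relations is decidable in polynomial time.*

From here to the end of Section 3, **all algebras are finite and have one operation, a special WNU operation $w$ of arity $k$**. Passing to such a term operation of $A$ preserves all subuniverses.

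A nonempty $Z\le P$ *absorbs* $P$ by a term $t$ if $t$ takes its value in $Z$ whenever all arguments but at most one lie in $Z$. Absorption by a fixed term is preserved by surjective homomorphisms, preimages, intersections, restriction to a subuniverse and relational composition, as long as the result is nonempty. Finitely many absorptions have a common term: repeatedly substitute copies of one term, on disjoint variables, into another.

If $t$ is ternary, we say that $Z$ *3-absorbs* $P$. Absorption by a binary term is a special case. We call $P$ *absorption-free* if no proper subuniverse 3-absorbs it. Quotients inherit this property. A 3-absorbing subuniverse of a subdirect product of absorption-free algebras is again subdirect.

An algebra is *polynomially complete* if every operation on its universe is a polynomial. For a prime $p$ dividing $k-1$, we equip vector spaces over $\mathbf Z_p$ with $w=x_1+\dots+x_k$. Their nonempty subuniverses are cosets, because $w(x,y,\dots,y,z)=x-y+z$. The *center* of $W\le P\times L$ is $\{c\in P:\{c\}\times L\subseteq W\}$.

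**Theorem 2** (Zhuk [21, Theorem 5.1 and Section 7]; see also [22, Section 4.2]).

(a) *An absorption-free algebra with more than one element has a quotient $L$, $|L|>1$, that is polynomially complete or isomorphic to some $\mathbf Z_p$.*

(b) *If $L$ is absorption-free and $W\le P\times L$ is subdirect, then the center of $W$ is empty or 3-absorbs $P$.*

The next two lemmas are standard, and we include their proofs. The first follows [1,2]; part (b) of the second uses the minimal set argument of [11]. We write $\langle a,b\rangle$ for the subuniverse generated by $a,b$. Powers of binary relations refer to composition.

**Lemma 3.** *Let $Z$ absorb $R\le D\times D$.*

(a) *If $(a,a),(b,b)\in Z$ and $(a,b)\in R$, there is a directed $Z$-path from $a$ to $b$ inside $\langle a,b\rangle$.*

(b) *If $Z$ is subdirect in $C\times C$, where $C\le D$, and some power of $R$ is a congruence $\beta$ of $D$, then some power of $Z$ is $\beta\cap(C\times C)$.*

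**Proof.** (a) For an absorbing term $t$, the elements $t(b,\dots,b,a,\dots,a)$ form such a path.

(b) Let $R^m=\beta$, and choose a power $Y$ of $Z^m$ with $Y\circ Y=Y$. It absorbs $\beta$ and is subdirect in $C\times C$. Let $(a,b)\in\beta\cap(C\times C)$. Walking forward from $a$ and backward from $b$, we find $a',b'$ with $(a,a'),(a',a'),(b',b'),(b',b)\in Y$. Since $(a',b')\in\beta$, part (a) and transitivity give $(a,b)\in Y$. □

**Lemma 4.** *Let $L$ be of one of the two kinds in Theorem 2(a).*

(a) *A subdirect $W\le P\times L$ is the graph of a homomorphism $P\to L$ or has a nonempty center.*

(b) *If $L$ is polynomially complete and $P$ is a subuniverse of a finite product, every homomorphism $H$ of $P$ onto $L$ is a function of a single coordinate.*

**Proof.** (a) Suppose some element of $P$ has two neighbors $a\ne b$. If $L=\mathbf Z_p$, its neighbors form a coset, hence all of $L$.

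If $L$ is polynomially complete, consider the $|L|$-tuples whose entries have a common neighbor. They form a subuniverse containing all constant tuples, which is therefore closed under every operation on $L$. It contains $\{a,b\}^{|L|}$, and these tuples distinguish all positions. Hence it contains every tuple, including an enumeration of $L$.

(b) By induction, it suffices to treat two factors. Every operation on $L$ is induced by a polynomial of $P$. Fix distinct $0,1\in L$ and a retraction $\chi:L\to\{0,1\}$. Among the unary polynomials $\epsilon=\epsilon\circ\epsilon$ inducing $\chi$, choose one with the smallest image $N$. Put $N_i=N\cap H^{-1}(i)$. A unary polynomial $g$ preserving $N_0$ and $N_1$ permutes $N$, for otherwise a power of $g\circ\epsilon$ contradicts minimality.

Take a binary polynomial $g$ with values in $N$ that induces conjunction on $\{0,1\}$. Each $g(c,\cdot)$ with $c\in N_1$ permutes $N$. After iterating $g$ in its second variable, all these permutations are the identity, and $g$ still induces conjunction. For $c'\in N_1$, the map $g(\cdot,c')$ now permutes $N$ and is constant on $N_1$. Thus $|N_1|=1$, and symmetrically $|N_0|=1$.

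If two elements with different $H$-values agree in the first coordinate, a polynomial maps them onto $N$. The two elements of $N$ then agree in that coordinate. The same holds for the second coordinate, and both cannot happen. □

## 3. Choosing a point to query

Let $\emptyset\ne Q\le A^E$, with projections $D_y=\operatorname{pr}_yQ$. A *fork* at $i$ is a pair $(q_i,q'_i)$, where $q,q'\in Q$ agree in all coordinates before $i$. The forks at $i$ form a reflexive symmetric relation $\Phi_i(Q)\le D_i\times D_i$.

A *slice* of $Q$ is a set $\{q\in Q:q_y\in M\}$ with $y\in E$ and $M\subseteq A$. There are at most $d^2n$ forks and $2^dn$ distinct slices, and neither number increases on passing to a subuniverse.

Let $\preceq$ be a linear order on the distinct slices that extends inclusion. We say that $Q'\le Q$ *respects* $\preceq$ if, for all slices $G,G'$,
$$G\cap Q'\subseteq G'\quad\text{implies}\quad G\preceq G'.$$
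We shall find one point lying in every $Q'\le Q$ that has the same forks as $Q$ and respects $\preceq$. For the induction, both conditions have to be relaxed.

Call $Q'\le Q$ *dense* in $Q$ if it has the same projections $D_i$ and every $(a,b)\in\Phi_i(Q)$ is joined by a $\Phi_i(Q')$-path inside $\langle a,b\rangle$. In this case, for $Q'\le Q''\le Q$, the set $Q'$ is dense in $Q''$, and $Q''$ is dense in $Q$.

Say that $T\le\widehat T$ *spans* $\widehat T$ if every homomorphism from $\widehat T$ to a $\mathbf Z_p$-vector space that vanishes on $T$ vanishes everywhere. Given coordinates $y_0,\dots,y_r$, put
$$T(Q^1,\dots,Q^r)=\{(q^1,\dots,q^r)\in Q^1\times\dots\times Q^r:\ q^j_{y_j}=q^{j+1}_{y_j}\text{ for }0<j<r\}.$$
The *ends* of such a sequence are the pair $(q^1_{y_0},q^r_{y_r})$.

**Lemma 5.** *Let $Q',Q^1,\dots,Q^r$ be dense in $Q$.*

(a) *If $Q''$ absorbs $Q'$, $Q''\le Q_1\le Q$, and $Q''$ has the same unary projections as $Q_1$, then $Q''$ is dense in $Q_1$.*

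(b) *$Q'$ spans $Q$.*

(c) *$T(Q^1,\dots,Q^r)$ spans $T(Q,\dots,Q)$.*

**Proof.** (a) A fork $(a,b)$ of $Q_1$ at $i$ is joined by a $\Phi_i(Q')$-path inside $\langle a,b\rangle$. The relation $\Phi_i(Q'')$ absorbs $\Phi_i(Q')$ and has a loop at every element of $\langle a,b\rangle$. Apply Lemma 3(a) to each edge.

(b) Suppose a homomorphism $H$ into a vector space is defined on a subuniverse of a product containing $\{u,u'\}\times\{v,v'\}$. The WNU identities give
$$w((u,v),(u',v'),\dots,(u',v'))=w((u,v'),(u',v),(u',v'),\dots,(u',v')).$$
Consequently,
$$H(u,v)+H(u',v')=H(u,v')+H(u',v). \tag{2}$$

Now let $H$ be defined on $Q$ and vanish on $Q'$. Suppose it depends only on the first $i$ coordinates, and let $(u,a),(u,b)$ belong to the projection of $Q$ onto them. By idempotence, so does $(u,c)$ for every $c\in\langle a,b\rangle$. Each edge $(c,c')$ of a $\Phi_i(Q')$-path from $a$ to $b$ in this set has a prefix $u'$ with $H(u',c)=H(u',c')=0$. By (2), $H(u,c)=H(u,c')$. Hence $H$ depends only on the first $i-1$ coordinates. By downward induction it is constant, and so it is zero.

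(c) Use induction on $r$. Write a sequence as $(u,v)$, where $v$ is its last entry, and let $H$ vanish on $T(Q^1,\dots,Q^r)$. Choose $(u',v')$ in this smaller set with the same value at the joining coordinate $y_{r-1}$. By (2),
$$H(u,v)=H(u,v')+H(u',v).$$
Also by (2), $H(u,v')$ is independent of the choice of $v'\in Q^r$. It defines a homomorphism in $u$ that vanishes on $T(Q^1,\dots,Q^{r-1})$, hence everywhere. The same argument with (b) gives $H(u',v)=0$. □

For $P\le\operatorname{pr}_{y,z}Q$, let $Q[P]=\{q\in Q:(q_y,q_z)\in P\}$. The triple $(y,z,P)$ is a *link* if $Q[P]$ is dense in $Q$. We allow $y=z$. In particular, $P$ is subdirect in $D_y\times D_z$. We write $M+P$ for the image of a set $M$ under $P$.

A *walk* $\omega$ is a sequence of links $(y_{j-1},y_j,P_j)$, $1\le j\le r$, and its relation is $R_\omega=P_1\circ\dots\circ P_r$. Suppose it is *closed*, i.e., $y_r=y_0$. Join two points of $Q$ when they agree in some coordinate visited by $\omega$. The connected components form a congruence of $Q$, which induces a congruence $\beta_\omega\supseteq R_\omega$ of $D_{y_0}$. The walk is *mixing* if some power of $R_\omega$ equals $\beta_\omega$.

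Mixing does not depend on the starting point. Indeed, if $\omega=\omega'\omega''$ and $R_\omega^m=\beta_\omega$, then subdirectness gives
$$R_{\omega''\omega'}^{m+1}=R_{\omega''}\circ\beta_\omega\circ R_{\omega'}=\beta_{\omega''\omega'}.$$

A *frame* for $Q$ is a set $\mathscr B$ of links that contains all $(y,z,\operatorname{pr}_{y,z}Q)$, is closed under reversal, and has only mixing closed walks. A subuniverse $Q'\le Q$ is *$\mathscr B$-admissible* if it is dense and all its binary projections belong to $\mathscr B$. In particular, $Q$ is admissible.

**Lemma 6.** *The links for which $Q[P]$ respects $\preceq$ form a frame. Every $Q'\le Q$ that has the same forks as $Q$ and respects $\preceq$ is admissible for it.*

**Proof.** Equal forks imply density. Both density and respect for $\preceq$ pass from $Q'$ to its supersets $Q[\operatorname{pr}_{y,z}Q']$. It remains to check mixing.

Repeat a closed walk until its relation $R$ satisfies $R\circ R=R$. For $a\in D_{y_0}$, put $M_0=\{a\}+R$ and $M_j=M_{j-1}+P_j$. Then $M_r=M_0$. The slices $\{q\in Q:q_{y_j}\in M_j\}$ are nondecreasing in $\preceq$, so they all coincide. Their common value is a union of the components defining $\beta_\omega$. Thus $M_0$ is a nonempty union of $\beta_\omega$-classes inside the class of $a$, and $R=\beta_\omega$. □

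In particular, closed walks made of the full binary projections of any nonempty subuniverse are mixing.

A *reduction* of $(Q,\mathscr B)$ is a nonempty proper $Q_1\le Q$ with a frame $\mathscr B_1$ such that $Q'\cap Q_1$ is $\mathscr B_1$-admissible whenever $Q'$ is $\mathscr B$-admissible. The next two lemmas give a reduction whenever $|Q|>1$.

**Lemma 7.** *If some $D_x$ is not absorption-free, then $(Q,\mathscr B)$ has a reduction.*

**Proof.** Fix a ternary term $t$ by which a proper subuniverse absorbs $D_x$. All absorption in this proof is by $t$. Call a box $C=\prod C_y$ *good* if each $C_y$ absorbs $D_y$ and, for every $(y,z,P)\in\mathscr B$, the relation $P^C=P\cap(C_y\times C_z)$ is subdirect in $C_y\times C_z$. The box $\prod D_y$ is good.

Suppose $C$ is good and some side is not a minimal absorbing subuniverse. We shrink $C$ by the method of [2]. Form a digraph whose vertices are the pairs $(y,M)$ with $M\subsetneq C_y$ absorbing $D_y$. For each link $(y,z,P)\in\mathscr B$, the set $M+P^C$ absorbs $D_z$. Draw an arc from $(y,M)$ to $(z,M+P^C)$ unless this set is $C_z$. Let $K$ be a strong component with no outgoing arcs.

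We claim that $K$ has at most one vertex for each coordinate. Let $(y,M),(y,M')\in K$. There are closed walks $\omega,\omega'$ whose restricted relations carry $M$ to $M'$ and back. The restricted relation of $\omega\omega'$ is subdirect on $C_y$ and absorbs $R_{\omega\omega'}$. By Lemma 3(b), $M$ is closed under $\beta_{\omega\omega'}\cap(C_y\times C_y)$. This relation contains the restricted relation of $\omega$, so $M'\subseteq M$. Symmetry proves the claim.

Put $C'_y=M$ for $(y,M)\in K$, and keep the other sides. For every link, $C'_y+P^C$ is either $C_z$ or $C'_z$. Since $\mathscr B$ is closed under reversal, $C'$ is good. Repeating this step, we reach a good box $B$ all of whose sides are minimal absorbing subuniverses. In particular, $B_x\ne D_x$.

Let $Q'$ be admissible. For any two coordinates, it has a point that lies in $B$ on those coordinates. This extends by induction to every set $J$ of at least three coordinates: apply $t$ to points that work for $J-j_1$, $J-j_2$ and $J-j_3$, with $j_1,j_2,j_3\in J$ distinct. Thus $Q'\cap B$ is nonempty and absorbs $Q'$. By minimality, its projections are exactly the $B_y$. This holds in particular for $Q_1=Q\cap B$. By Lemma 5(a), $Q'\cap B$ is dense in $Q_1$.

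Let $\mathscr B_1$ consist of the links $(y,z,P')$ of $Q_1$ such that $P'$ absorbs $P$ for some $(y,z,P)\in\mathscr B$. It is closed under reversal and contains the binary projections of every $Q'\cap B$ as above. A closed walk $\omega_1$ in $\mathscr B_1$ corresponds to a closed walk $\omega$ in $\mathscr B$ with $R_{\omega_1}$ absorbing $R_\omega$. By Lemma 3(b), some power of $R_{\omega_1}$ equals $\beta_\omega\cap(B_{y_0}\times B_{y_0})$, which contains $\beta_{\omega_1}$. All powers of $R_{\omega_1}$ lie in $\beta_{\omega_1}$, so $\omega_1$ is mixing. □

**Lemma 8.** *If $|Q|>1$ and every $D_y$ is absorption-free, then $(Q,\mathscr B)$ has a reduction.*

**Proof.** Let $x$ be the first coordinate with $|D_x|>1$. Take a quotient $L$ of $D_x$ as in Theorem 2(a). Call the image $\ell(q)\in L$ of $q_x$ the *label* of $q$. Fix $e\in L$ and put
$$Q_1=\{q\in Q:\ell(q)=e\},\qquad U=\{y:\ell(q)\text{ is a function of }q_y\text{ on }Q\}.$$
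Let $\mathscr B_1$ consist of the links $(y,z,P')$ of $Q_1$ for which
$$P'\supseteq Z\cap\operatorname{pr}_{y,z}Q_1 \tag{3}$$
for some $(y,z,P)\in\mathscr B$ and some $Z$ that 3-absorbs $P$. This set is closed under reversal.

*Step 1. If $Q'$ is dense in $Q$ and $\ell(q)=g(q_y)$ on $Q'$, then the same identity holds on $Q$.*

The map $g:D_y\to L$ is a surjective homomorphism. For $L=\mathbf Z_p$, apply Lemma 5(b) to $\ell(q)-g(q_y)$.

For polynomially complete $L$, use induction on $y$. The case $y<x$ cannot occur, and for $y=x$ the claim follows from $\operatorname{pr}_xQ'=D_x$. If $y>x$, every fork $(a,b)$ of $Q'$ at $y$ has $g(a)=g(b)$. By density, so does every fork of $Q$ at $y$. Hence $g(q_y)$ is a function of $q_1,\dots,q_{y-1}$ on $Q$. By Lemma 4(b), it equals $g'(q_{y'})$ on $Q$ for some $y'<y$, and the induction hypothesis applies.

*Step 2. If $Q'$ is dense in $Q$, then $Q'\cap Q_1$ is dense in $Q_1$.*

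For $y\in U$, both sets project onto the values of $D_y$ that determine the label $e$. For $y\notin U$, the relation $\{(q_y,\ell(q)):q\in Q'\}$ is not a function, by Step 1. By Lemma 4(a) and Theorem 2(b), its center is all of $D_y$. So both sets project onto $D_y$.

For $i\le x$, the forks of both sets are all pairs of values in their common projection. Let $i>x$. By density of $Q'$, it suffices to join each $(a,b)\in\Phi_i(Q')$ with $a,b\in\operatorname{pr}_iQ_1$ by a $\Phi_i(Q'\cap Q_1)$-path inside $\langle a,b\rangle$.

If $i\in U$, the two points witnessing this fork already lie in $Q_1$. Otherwise, relate each fork of $Q'$ at $i$ to the common label of any two points witnessing it. This gives a subdirect subuniverse of $\Phi_i(Q')\times L$. Its center contains the diagonal, since every value of $D_i$ occurs in $Q'$ with every label. The center absorbs $\Phi_i(Q')$ and is contained in $\Phi_i(Q'\cap Q_1)$. Lemma 3(a) gives the path.

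*Step 3. If $Q'$ is admissible, the binary projections of $Q'\cap Q_1$ belong to $\mathscr B_1$.*

They are links by Step 2. Put $P=\operatorname{pr}_{y,z}Q'$ and $W=\{((q_y,q_z),\ell(q)):q\in Q'\}$. If the center of $W$ is nonempty, it serves as $Z$ in (3).

Otherwise, $\ell(q)=H(q_y,q_z)$ on $Q'$ for a homomorphism $H:P\to L$. This identity extends to $Q[P]$. For $L=\mathbf Z_p$, this is because $Q'$ is dense in $Q[P]$ and so spans it. For polynomially complete $L$, it follows from Lemma 4(b) and Step 1. Therefore
$$P\cap\operatorname{pr}_{y,z}Q_1\subseteq H^{-1}(e)=\operatorname{pr}_{y,z}(Q'\cap Q_1),$$
and (3) holds with $Z=P$.

*Step 4. Closed walks in $\mathscr B_1$ are mixing.*

Take such a walk on coordinates $y_0,\dots,y_r=y_0$, with witnesses $Z_j\le P_j$ for (3). The set $Q^j=Q[Z_j]$ 3-absorbs $Q[P_j]$. It is therefore subdirect in $\prod D_y$, and dense in $Q$ by Lemma 5(a).

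Let $\beta$ and $\beta_1\subseteq\beta$ be the congruences determined by these coordinates for $Q$ and $Q_1$. By Lemma 3(b), some power of $R=Z_1\circ\dots\circ Z_r$ is $\beta$. Let $R_1$ be the composition of the relations
$$Z_j\cap\operatorname{pr}_{y_{j-1},y_j}Q_1=\operatorname{pr}_{y_{j-1},y_j}(Q^j\cap Q_1),$$
which are links of $Q_1$ by Step 2. By (3), it suffices to show that some power of $R_1$ contains $\beta_1$. Observe that $R$ consists of the ends of sequences in $T=T(Q^1,\dots,Q^r)$, and $R_1$ of the ends of those whose labels all equal $e$.

*Suppose $L$ is polynomially complete.* If every $y_j$ lies in $U$, labels are constant along sequences. Then each power of $R_1$ is the restriction of the same power of $R$ to $\operatorname{pr}_{y_0}Q_1$, and we are done.

Otherwise, start the walk outside $U$ and cut it at every visit to a coordinate outside $U$. Within one segment, each sequence has a single label. If this label were a function of the two ends, Lemma 4(b) would make it a function of one end. The sequences project onto each factor $Q^j$, so Step 1 would then put that end's coordinate in $U$.

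Hence the relation between ends and labels has a nonempty center. This center 3-absorbs the relation of the segment and is therefore subdirect. The composition of these centers is subdirect, absorbs $R$, and lies in $R_1$. By Lemma 3(b), some power of $R_1$ contains $\beta$.

*Suppose $L=\mathbf Z_p$.* Repeating the walk, assume $R=\beta$. For $c\in\beta$, the label vectors of the sequences in $T$ with ends $c$ form a coset $T_c$ of a subspace $V_c\subseteq\mathbf Z_p^r$. Applying $w$ gives
$$T_{w(c_1,\dots,c_k)}\supseteq T_{c_1}+\dots+T_{c_k}. \tag{4}$$
Thus a space $V$ of largest dimension among the $V_c$ contains all the others. Put $Z=\{c:V_c=V\}$. By (4), $w(c_1,\dots,c_k)\in Z$ as soon as one argument lies in $Z$.

For $(a,b)\in Z$, the pair $w((a,b),(b,a),(a,a),\dots,(a,a))\in Z$ is a loop, by the WNU identities. The elements carrying a loop of $Z$ absorb $D_{y_0}$ by the binary term $w(u,v,\dots,v)$. Hence $Z$ is reflexive.

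By (4), $c\mapsto T_c+V$ is a homomorphism $H:\beta\to\mathbf Z_p^r/V$. On $\widehat T=T(Q,\dots,Q)$, consider the label vector modulo $V$ minus the value of $H$ at the ends. This homomorphism vanishes on $T$, and by Lemma 5(c) it vanishes on $\widehat T$. So, for ends in $Z$, every label vector that occurs in $\widehat T$ also occurs in $T$.

Taking the vector $(e,\dots,e)$, we get $R_1\supseteq Z\cap\widehat R_1$, where $\widehat R_1$ is the composition of the full binary projections of $Q_1$ along the walk. The relation $Z\cap\widehat R_1$ is reflexive on $\operatorname{pr}_{y_0}Q_1$ and absorbs $\widehat R_1$. Some power of $\widehat R_1$ is $\beta_1$, by Lemma 6. Lemma 3(b) completes the proof. □

**Theorem 9.** *Let $A$ have a WNU term operation, let $\emptyset\ne Q\le A^E$, and let $\preceq$ be a linear order on its slices extending inclusion. Some $s\in Q$ lies in every $Q'\le Q$ that has the same forks as $Q$ and respects $\preceq$. Given $\preceq$ and a formula for $Q$, such a point can be found in polynomial time.*

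**Proof.** Start with the frame of Lemma 6 and apply Lemmas 7 and 8. Each reduction shrinks a projection, so after at most $dn$ reductions one point $s$ remains. Admissible subuniverses remain nonempty, so they all contain $s$.

The reductions only add unary constraints to the formula. At each stage there are $O(n^2)$ candidate links. The projections and forks of each $Q[P]$ are computed by Theorem 1(b), using one or two copies of the formula with prescribed values. Respect for $\preceq$ is determined by binary projections. All remaining work consists of computing strong components and consulting finite tables that depend only on $A$. □

## 4. Maximizers of quasi-concave functions

We return to an arbitrary idempotent algebra $A$ with $d\ge2$ elements.

**Theorem 10.** *If $A$ has a WNU term operation, then*
$$n+1\le h(n)\le(d^2+2^{d+1})n.$$
*Otherwise $h(n)\ge2^n$.*

**Proof.** For $a\ne b$, the constraints $q_1=a$, $q_1=q_2$, …, $q_{n-1}=q_n$, $q_n=b$ show that $h(n)\ge n+1$.

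Suppose $A$ has a WNU term operation and $\bigcap_\lambda R_\lambda=\emptyset$. We select members of the family until their intersection $Q$, initially $A^E$, is empty. If some $Q\cap R_\lambda$ has fewer forks than $Q$, select $R_\lambda$. This happens at most $d^2n$ times.

Otherwise, draw an arc between distinct slices $G,G'$ of $Q$ whenever $G\cap R_\lambda\subseteq G'$ for some $\lambda$. If this digraph were acyclic, a topological order would extend inclusion and be respected by every $Q\cap R_\lambda$. Theorem 9 would then give a point common to all $R_\lambda$.

So there is a directed cycle on $m\ge2$ slices. Select one witness $R_\lambda$ for each of its arcs. In the new intersection these slices coincide, and the number of slices falls by at least $m-1\ge m/2$. Steps of this kind therefore select at most $2\cdot2^dn$ members in total.

Finally, suppose there is no WNU term operation. Take $\varphi:B\to\{0,1\}$ from Theorem 1(a), where $B\le A$. The preimage of every Boolean relation is a subuniverse. The sets
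$$\varphi^{-1}(\{0,1\}^n-\{v\}),\qquad v\in\{0,1\}^n, \tag{5}$$
form a minimal family with empty intersection. □

**Corollary 11.** *Put $c=d^2+2^{d+1}$.*

(a) *If $A$ has a WNU term operation and $F$ is the minimum of finitely many quasi-concave functions, then the minimum of at most $cn$ of them has the same maximum value as $F$.*

(b) *If the relations of an unsatisfiable constraint system on $n$ variables over a $d$-element set are preserved by a common WNU operation, not necessarily idempotent, then some subsystem of at most $cn$ constraints is unsatisfiable.*

**Proof.** (a) Apply Theorem 10 to the sets on which these functions exceed $\max F$.

(b) Choose a unary term $\epsilon=\epsilon\circ\epsilon$ of the operation $w$ with the smallest image $C$. A subsystem is satisfiable exactly when it is satisfiable in $C$. By minimality, $\gamma(a)=\epsilon(w(a,\dots,a))$ permutes $C$, so its inverse on $C$ is a power of it. Then $\gamma^{-1}\circ\epsilon\circ w$ is an idempotent WNU operation on $C$ preserving the restricted relations. Apply Theorem 10; the case $|C|=1$ is trivial. □

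Theorem 9 also tells us where to query a linkage oracle.

**The Cutting Algorithm** $(F)$.

1. Set $u=-\infty$, $\mathscr P=\emptyset$, $Q=A^E$, and let $s^*$ be any point.
2. While $Q\ne\emptyset$ do
   - 2.1 Choose a linear order $\preceq$ on the slices of $Q$ extending inclusion.
   - 2.2 Find the point $s$ of Theorem 9.
   - 2.3 Query $s$ and add the returned function to $\mathscr P$.
   - 2.4 If $F(s)>u$, set $u=F(s)$ and $s^*=s$.
   - 2.5 Set $Q=\{q:f(q)>u\text{ for all }f\in\mathscr P\}$.
3. Return $s^*$.

To choose the order well, we count linear extensions, as in the learning of total orders [8]. Let $\bar r(G)$ be the mean rank of an element $G$ over the linear extensions of a finite poset. For distinct elements,
$$\bar r(G')<\bar r(G)+1\quad\Longrightarrow\quad\Pr[G'\text{ precedes }G]\ge3/11. \tag{6}$$
When the mean ranks differ by less than one, this is the theorem of Kahn and Saks [14]. When $\bar r(G')\le\bar r(G)$, the corresponding half-space contains the centroid of the order polytope. By Grünbaum's theorem [10] it then contains at least a $1/\mathrm e$ fraction of the volume; compare [13].

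**Theorem 12.** *Let $A$ have a WNU term operation, and let $F$ be quasi-concave with a linkage oracle. The Cutting Algorithm returns a maximizer after $O(n^2)$ calls, whatever orders are chosen. With a suitable randomized choice, the expected number of calls is $O(n\log n)$. The constants depend only on $d$. For fixed $A$ and an explicit oracle, both versions run in time polynomial in $n$ and the largest size of an answer.*

**Proof.** By (1), every point with $F(q)>u$ remains in $Q$. Hence $u=\max F$ at termination.

In one round, $Q$ is replaced by a subuniverse $Q'$ that omits $s$. By Theorem 9, either a fork is lost, or there are slices with
$$G'\prec G,\qquad G\cap Q'\subseteq G'. \tag{7}$$
In the second case $G\not\subseteq G'$, so a new implication has appeared between two of the $2^dn$ conditions "$q_y\in M$". Implications persist. Thus there are at most $d^2n+4^dn^2$ rounds.

For the sharper bound, order the slices by their mean rank in a sample of linear extensions of the inclusion order, breaking ties arbitrarily. The result always extends inclusion. Almost uniform linear extensions can be sampled in polynomial time [16]. With polynomially many samples, all mean ranks are estimated with error less than $1/2$ with probability at least $1/2$, whatever happened earlier. Call such a round *accurate*.

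Let $\operatorname{ext}(Q)$ be the number of linear extensions. The map $G\mapsto G\cap Q'$ is an order-preserving surjection of slices. Ordering its fibers by a fixed linear extension lifts the extensions for $Q'$ injectively to those for $Q$. Hence $\operatorname{ext}(Q')\le\operatorname{ext}(Q)$.

There are $O(n)$ rounds in which the number of forks or slices decreases. In any other round the map is bijective and (7) holds, so every extension for $Q'$ puts $G$ before $G'$. If the round is accurate, (6) gives
$$\operatorname{ext}(Q')\le\tfrac8{11}\operatorname{ext}(Q).$$
Initially $\operatorname{ext}(Q)\le(2^dn)!$. There are therefore $O(n\log n)$ accurate rounds, and $O(n\log n)$ rounds in expectation.

With an explicit oracle, $Q$ is given by a conjunction of $O(n^2)$ returned formulas. Theorems 1(b) and 9 give the time bound. □

**Theorem 13.** *For every $A$, an algorithm that maximizes quasi-concave functions with success probability at least $2/3$ needs $\Omega(n)$ expected linkage calls on some input. If $A$ has no WNU term operation, it needs $\Omega(2^n)$. Both bounds hold for explicit oracles whose formulas have $O(n)$ constraints of arity at most three.*

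**Proof.** Let $R_1,\dots,R_h$ be one of the two minimal families in the proof of Theorem 10. Each member has a formula of the stated kind. For (5), write the clause excluding $v$ as a chain of clauses of length at most three with auxiliary variables, and take preimages under $\varphi$.

Let $f_j$ be the indicator of $R_j$ and put $F_i=\min_{j\ne i}f_j$. The functions $F_i$ have maximum one and pairwise disjoint sets of maximizers. Let the oracle for $F_i$ return the first $f_j$, $j\ne i$, that vanishes at the query, or the constant one if there is none.

Fix the random choices of an algorithm making at most $m$ calls, and run it with the analogous oracle for $\min_jf_j$. At most $m$ indices appear in the answers. For every other $i$, the run on $F_i$ is identical, and its output is correct for at most one such $i$. For uniformly random $i$, the success probability is thus at most $(m+1)/h$.

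An algorithm with expected cost at most $m$ can be stopped after $6m$ calls and still succeeds with probability at least $1/2$. Hence $m=\Omega(h)$. □

## 5. Closure construction

For a subset of $A^E$, the counterpart of a closure is the smallest box containing it. For a nonempty meet-semilattice, the bottom of this box is its least element.

**Corollary 14.** *If $A$ has a WNU term operation and $F$ is quasi-concave with an explicit linkage oracle, the smallest boxes containing the upper level sets of $F$ can all be computed in polynomial time.*

**Proof.** Start the Cutting Algorithm from $\{q:q_y=a\}$ and retain this constraint. This computes $m(y,a)=\max\{F(q):q_y=a\}$. The smallest box containing $\{F\ge u\}$ has sides $\{a:m(y,a)\ge u\}$. □

For the meet, these boxes give the chain of least elements of the upper level semilattices constructed in [17]. That paper asks whether polynomial optimization conversely yields polynomial closure construction. The answer is positive, for an elementary reason.

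**Proposition 15.** *Let $\mathscr S$ be a meet-semilattice with $\mathscr S-\{E\}\ne\emptyset$. Each closure $\tau(X)$ can be found by at most $|E|$ maximizations over $\mathscr S-\{E\}$ of functions defined by $0$–$1$ monotone linkages.*

**Proof.** For $y\notin X$, put $\pi(x,Y)=0$ if $x\in X$ or $y\in Y$, and $\pi(x,Y)=1$ otherwise. This linkage is monotone. For $Y\ne E$, we have $\min_{x\notin Y}\pi(x,Y)=1$ exactly when $X\subseteq Y\subseteq E-y$. Thus the maximum is one exactly when $y\notin\tau(X)$. □

## 6. Conclusions

Among finite idempotent algebras, efficient maximization from an explicit linkage oracle is possible exactly when there is a WNU term operation. The same condition separates linear from exponential Helly numbers, and no intermediate growth occurs.

Two quantitative questions remain. In the WNU case, the number of linkage calls lies between $\Omega(n)$ and $O(n\log n)$, and we do not know whether the logarithm is ever needed. Our Helly bound is exponential in $d$ because it counts all slices, and we do not know whether the factor multiplying $n$ can be made polynomial in $d$.
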